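# Cascading Beyond Linearity: Exact Phase Diagrams of Wide Nonlinear Networks with up to Three Hidden Layers on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lowering the $L_2$ regularization strength of a deep linear network with aligned data covariances produces a cascade of phase transitions, one for each learned feature. Ladewig, Ersoy and Wiesner solved this cascade and observed a similar one numerically in tanh networks. We prove that it extends to nonlinear networks. The setting is the population square loss with Gaussian inputs, a linear target and unpenalized biases. For up to three hidden layers and any activation of Lipschitz constant one, the Landau function of the linear network bounds the loss from below at every width and becomes exact at large width. This needs no alignment. It holds at any depth if the nonlinearities lie within three consecutive hidden layers. For aligned data with distinct thresholds, every first-order transition persists at large finite width, and for tanh we compute its leading shift. The restriction to three layers is optimal over this class of activations: the absolute value gives a counterexample with four. For each non-affine activation in the class, the limit of large width followed by large depth replaces the cascade by a single transition.

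## I. Introduction

A solvable model in statistical physics is most useful when one knows which other systems it describes. In deep learning, the role of the solvable model is often played by the linear network, with the regularization strength $\beta$ as an external field. For scalar outputs, its onset of learning is a second-order transition with one hidden layer and a first-order transition with more [2, 3]. For whitened inputs, all critical points have been classified [4].

Ladewig, Ersoy and Wiesner [1] treated vector outputs under an alignment condition on the covariances. They found one transition per singular direction of the data, with explicit critical points and an explicit Landau function. Their simulations of a tanh network with two hidden layers on Gaussian data follow the linear prediction closely. They attribute this to the fact that a linear map already describes Gaussian data optimally.

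That argument concerns the error term alone. The regularizer acts on weights, and a nonlinear network might approximate a linear map with *smaller weights* than any linear network can. We show that this is impossible with three hidden layers and possible with four.

The closest analytical results on nonlinear networks leave this question open. Chakravarty et al. [5] classify the onset of learning for scalar outputs, globally for homogeneous activations and near zero weights for smooth ones. Jacot [6] bounds the weight norm of a homogeneous network by a Schatten quasi-norm of its Jacobian at each input, and shows that very deep networks underestimate rank. Parkinson, Ongie and Willett [7] obtain related bounds for scalar-output networks with one ReLU layer. Our problem requires a bound on the *mean* Jacobian. Since the quasi-norm is not convex, this does not follow from the pointwise bound.

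**Summary of the Key Findings**

For Gaussian inputs, linear targets and unpenalized biases, we prove the following. The first three items assume that the nonlinearities lie within three consecutive hidden layers.

- **(P) Phases:** At large width, the effective theory is that of the linear network, for arbitrary covariances. For nondecreasing activations, the optimum remains linear even for a nonlinear Lipschitz target, once $\beta$ exceeds an explicit value (Theorem 1).
- **(OP) Order parameters:** For nondecreasing activations, the singular values of *every* weight matrix of an optimal network approach the linear order parameters (Theorem 1).
- **(FW) Finite width:** For aligned data with distinct thresholds, each first-order transition is a true kink of the optimal loss at large finite width (Theorem 2). For tanh, we obtain the exact coefficient of its $1/\text{width}$ shift (Theorem 3).
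- **(D) Depth:** Every placement of nonlinearities outside our condition admits a counterexample (Theorem 4). For every non-affine activation and at least two features, the linear prediction fails at sufficiently large depth (Theorem 5).

### A. Model Setup & Data

Let $x$ be a centered Gaussian vector with invertible covariance $\Sigma=\Sigma_{xx}$. Let $y$ be centered with finite covariance $\Sigma_{yy}$, and put $C=\Sigma_{yx}=\mathbb E[yx^T]$. Write
$$\mathbb E[y\mid x]=C\Sigma^{-1}x+g(x).$$
Then $\mathbb E g=0$ and $\mathbb E[gx^T]=0$. **Unless stated otherwise the target is linear, $g=0$.** This includes the jointly Gaussian data of [1].

A network with $n\ge2$ layers and hidden width $h$ computes
$$a_0=x,\qquad z_k=W_ka_{k-1}+b_k,\qquad a_k=\phi_k(z_k),\qquad f_\theta(x)=z_n .$$
The activations $\phi_1,\dots,\phi_{n-1}$ act entrywise and have Lipschitz constant exactly one. Examples are the identity, tanh, ReLU, softplus and $|\cdot|$. The loss is
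$$\mathcal L(\theta)=\mathbb E|f_\theta(x)-y|^2+\beta\|\theta\|^2,\qquad \|\theta\|^2:=\sum_{k=1}^n\|W_k\|_F^2,\qquad\beta>0. \tag{1}$$
Its infimum $\mathcal L_h^*(\beta)$ is concave in $\beta$ and nonincreasing in $h$.

Let $\mathcal N$ be the set of hidden layers whose activation is not the identity. Our architectural assumption is the
$$\text{window condition:}\qquad |k-l|\le2\quad\text{for all }k,l\in\mathcal N. \tag{2}$$
It holds for all networks with $n\le4$ and for linear networks of any depth.

We define the **macrostate** as the best linear approximation of the network:
$$\boldsymbol W(\theta)=\mathbb E[f_\theta(x)x^T]\,\Sigma^{-1},\qquad f_\perp(x)=f_\theta(x)-\boldsymbol W(\theta)x .$$
For a linear network it is the product of the weight matrices. Throughout, $s_j(\cdot)$ are the decreasing singular values, padded with zeros, and $\|\cdot\|_*$ is their sum.

### B. Symmetries

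Rotations of input and output can be absorbed into $W_1$ and $W_n$. Nonlinear activations break the hidden-layer rotations used in [1].

A rescaling covers other Lipschitz constants $\ell_k>0$. Put $\Lambda=\ell_1\cdots\ell_{n-1}$ and $c_k=\Lambda^{k/n}/(\ell_1\cdots\ell_{k-1})$. The weights $\Lambda^{1/n}W_k$, biases $c_kb_k$ and activations $(c_k/\ell_k)\phi_k(\cdot/c_k)$ give the same function, and these activations have Lipschitz constant one. Thus $\beta$ is replaced by $\beta\Lambda^{-2/n}$. For the logistic sigmoid in all hidden layers, $\Lambda=4^{1-n}$.

### C. Outline

Section II recalls the linear cascade. Section III states the results and proves the central inequality. Section IV discusses consequences and scope. The remaining proofs are in the appendices.

## II. The Cascade in the Absence of Nonlinearities

**Macroperspective:** Put $\sigma_j(\boldsymbol W)=s_j(\boldsymbol W)^{1/n}$ and $R(\boldsymbol W)=n\sum_j\sigma_j(\boldsymbol W)^2$. For any composable matrices,
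$$R(A_n\cdots A_1)\le\sum_k\|A_k\|_F^2, \tag{3}$$
with equality for the balanced factorization of a singular value decomposition (see [8]). The Landau function of the linear network is therefore
$$F(\boldsymbol W)=\mathcal E(\boldsymbol W)+\beta R(\boldsymbol W),\qquad \mathcal E(\boldsymbol W)=\mathbb E|\boldsymbol Wx-y|^2 .$$
It is continuous and coercive. We write $F^*(\beta)$ for its minimum.

**Aligned data:** The data are *aligned* if $C$ has a singular value decomposition $\sum_{j=1}^r\eta_j\,l_jr_j^T$ with $\eta_j>0$ and $\Sigma r_j=\kappa_jr_j$. The potentials and thresholds found in [1] are
$$L_j(\sigma)=\kappa_j\sigma^{2n}-2\eta_j\sigma^n+n\beta\sigma^2,\qquad 
\beta_j^*=\frac{\eta_j^{2-2/n}}{\kappa_j^{1-2/n}}\,\frac{(n-2)^{1-2/n}}{(n-1)^{2-2/n}}, \tag{4}$$
where $\sigma\ge0$, and $\beta_j^*=\eta_j$ for $n=2$.

For $n=2$, the minimizer satisfies $\sigma^2=(\eta_j-\beta)_+/\kappa_j$. For $n\ge3$, it is zero above $\beta_j^*$, and unique and positive below. At $\beta_j^*$ there are two minimizers, zero and
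$$\bar\sigma_j=\Big(\frac{(n-2)\eta_j}{(n-1)\kappa_j}\Big)^{1/n}.$$

**Proposition (linear cascade [1]).** *For aligned data with distinct thresholds, the minimizers of $F$ are exactly the matrices $\sum_j\sigma_j^n\,l_jr_j^T$ in which each $\sigma_j$ minimizes $L_j$.*

We need to exclude non-diagonal minimizers, so Appendix A gives a proof.

## III. Nonlinear Networks: Effective Theory & Phase Transitions

### A. The Exact Landau Function

Define the **excess norm** $\Delta(\theta)=\|\theta\|^2-R(\boldsymbol W(\theta))$. Since $\mathbb E[f_\perp x^T]=0$, expanding the square in (1) gives, for any $g$,
$$\mathcal L(\theta)=F(\boldsymbol W(\theta))+\beta\Delta(\theta)+\mathbb E|f_\perp|^2-2\,\mathbb E[f_\theta\cdot g]. \tag{5}$$
For linear targets, the question is whether $\Delta$ can be negative.

**Theorem 1.** *Assume the window condition (2). No alignment is required.*

*(a) At every width and for all parameters, $\Delta(\theta)\ge0$. Hence*
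$$\mathcal L(\theta)\ge F(\boldsymbol W(\theta))+\mathbb E|f_\perp|^2 .$$

*(b) For every matrix $\boldsymbol W$ and all large $h$, there are networks $\theta_h$ of width $h$, independent of $\beta$, with $\boldsymbol W(\theta_h)=\boldsymbol W$ and $\mathcal L(\theta_h)\to F(\boldsymbol W)$. Moreover, $\mathcal L_h^*(\beta)\to F^*(\beta)$.*

*(c) If $\mathcal L(\theta_h)\to F^*(\beta)$, then $\Delta\to0$, $\mathbb E|f_\perp|^2\to0$, and $\boldsymbol W(\theta_h)$ approaches the set of minimizers of $F$. If the activations are nondecreasing, then also*
$$\max_{k,j}\big|s_j(W_k)-\sigma_j(\boldsymbol W(\theta_h))\big|\to0 .$$

*(d) Let the activations be nondecreasing, let $g$ be any Lipschitz function as in Sec. I A, and put $\gamma=\|\Sigma\|_{\rm op}\operatorname{Lip}(g)$. Then (b) and (c) remain true for*
$$\beta>\beta_{\rm lin}:=(12\gamma)^{2/n}(\operatorname{tr}\Sigma_{yy})^{1-2/n}.$$

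**Averaging the Jacobian:** The lower bound rests on the following extension of (3).

**Lemma 1.** *Assume (2). Let $A_1,\dots,A_n$ be deterministic matrices. Let $D_k=\operatorname{diag}(d_{k,i})$, $0\le k\le n$, be bounded random matrices, possibly dependent, with $D_k=I$ for $k\notin\mathcal N$. If $\mathbb E[d_{k,i}^2d_{k-1,j}^2]\le1$ for all $k,i,j$, then*
$$R\big(\mathbb E[A_nD_{n-1}A_{n-1}\cdots D_1A_1]\big)\le\sum_k\|A_k\|_F^2 .$$

*Proof.* By (3), it suffices to write the expectation as a product of $n$ deterministic matrices without increasing the total squared norm. This is immediate if $\mathcal N$ is empty. Otherwise put $k=\min\mathcal N$. The hypothesis gives $\mathbb E\|D_lA_lD_{l-1}\|_F^2\le\|A_l\|_F^2$ for every $l$.

If $\max\mathcal N=k$, replace $A_k$ by $\mathbb E[D_kA_k]$. If $\max\mathcal N=k+1$, replace $A_{k+1}$ by $\mathbb E[D_{k+1}A_{k+1}D_k]$. In both cases Jensen's inequality bounds the new norm by the old one.

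If $\max\mathcal N=k+2$, all randomness lies in $XY$, where
$$X=D_{k+2}A_{k+2}D_{k+1},\qquad Y=A_{k+1}D_k .$$
Since $D_{k-1}=I$, we have $\mathbb E d_{k,i}^2\le1$, and so $\mathbb E\|Y\|_F^2\le\|A_{k+1}\|_F^2$. For $M=\mathbb E[XY]$, convexity of the nuclear norm gives
$$2\|M\|_*\le\mathbb E\big(\|X\|_F^2+\|Y\|_F^2\big)\le\|A_{k+2}\|_F^2+\|A_{k+1}\|_F^2 .$$
The singular value decomposition splits $M$ into two factors, each of squared Frobenius norm $\|M\|_*$. Use these in place of $A_{k+2}$ and $A_{k+1}$. ∎

*Proof of Theorem 1(a).* For smooth activations, the input Jacobian is
$$J(x)=W_nD_{n-1}\cdots D_1W_1,\qquad D_k=\operatorname{diag}\phi_k'(z_k),\qquad |d_{k,i}|\le1 .$$
Gaussian integration by parts (Stein's lemma [9]) gives $\boldsymbol W(\theta)=\mathbb EJ$. Lemma 1 then gives $\Delta\ge0$.

In general, convolve each activation with a narrow symmetric mollifier. This preserves the Lipschitz bound, monotonicity and identity activations. The network functions converge uniformly, so the inequality passes to the limit. ∎

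**Emulating linear units:** For the upper bound we use the familiar device of spreading one unit over many neurons.

**Lemma 2.** *In a fixed finite network, the identity activations of any chosen layers can be replaced by prescribed activations of Lipschitz constant one. Using $q$ neurons per replaced unit, this leaves $\|\theta\|$ unchanged, and the change of $f_\theta$ tends to zero in $L^2$ as $q\to\infty$.*

*Proof.* A Lipschitz function is differentiable almost everywhere, and here $\operatorname{ess\,sup}|\phi'|=1$. At a point $t$ with $\phi'(t)\ne0$, put
$$\psi_q(z)=\operatorname{sgn}\phi'(t)\,\sqrt q\,\big[\phi(t+z/\sqrt q)-\phi(t)\big].$$
This function is $1$-Lipschitz, vanishes at zero and converges to $|\phi'(t)|z$. By a diagonal choice $t=t_q$, we can make $\psi_q$ converge locally uniformly to the identity.

A unit with activation $\psi_q$ is realized by $q$ copies of a $\phi$-neuron. Multiply incoming and outgoing weights by $q^{-1/2}$, put the sign into the outgoing weights, and absorb the constants into biases. All Frobenius norms are preserved. The outputs grow at most linearly in $x$, uniformly in $q$, so dominated convergence finishes the proof. ∎

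*Proof of Theorem 1(b).* Write the singular value decomposition as $\boldsymbol W=\sum_j\sigma_j^nu_jv_j^T$ with $\sigma_j>0$. Realize it by parallel scalar channels with weight $\sigma_j$ in each layer, and apply Lemma 2. The resulting function is $\sum_ju_j\chi_j(v_j\cdot x)$, with $\chi_j(z)\to\sigma_j^nz$ in $L^2$. Its macrostate is $\sum_jc_ju_jv_j^T$, where $c_j=\mathbb E\chi_j'\to\sigma_j^n$.

Multiply the last weight of channel $j$ by $\sigma_j^n/c_j$. The macrostate is now exactly $\boldsymbol W$, while $\|\theta_h\|^2\to R(\boldsymbol W)$ and $f_{\theta_h}\to\boldsymbol Wx$ in $L^2$. Thus $\mathcal L(\theta_h)\to F(\boldsymbol W)$, for any $g$. For $g=0$, part (a) gives $\mathcal L_h^*\to F^*$. ∎

Parts (c) and (d) are proved in Appendix B.

### B. The Cascade at Finite Width

Convergence of the optimal loss would still allow each transition to be rounded at finite width. For first-order transitions this does not happen.

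**Theorem 2.** *Assume (2), and let the data be aligned with $\beta_1^*>\dots>\beta_r^*$.*

*(a) The limiting optimal loss is $\operatorname{tr}\Sigma_{yy}+\sum_j\min L_j$. It has exactly $r$ transitions, at the points (4). They are of second order for $n=2$ and of first order for $n\ge3$.*

*(b) Let $n\ge3$. For all large $h$, there are points $\beta_j(h)\to\beta_j^*$ at which the slope of $\mathcal L_h^*$ drops by $n\bar\sigma_j^2+o(1)$. All other slope jumps tend to zero, uniformly on compact subsets of $\beta>0$.*

*Under the hypotheses of Theorem 1(d), the same conclusions hold within the range $\beta>\beta_{\rm lin}$.*

The proof is in Appendix C. For tanh we can also determine the leading correction. Let $\sigma_j$ minimize $L_j$, and put
$$m_{kj}=\sqrt{\kappa_j}\,\sigma_j^{k+1}.$$

**Theorem 3.** *Assume (2), a linear target, and aligned data with $\beta_1^*>\dots>\beta_r^*$. Let $\phi_k=\tanh$ for $k\in\mathcal N$. If $\beta$ is not a threshold, then*
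$$\mathcal L_h^*(\beta)=F^*(\beta)+\frac{2\beta}{h}\sum_{k\in\mathcal N}\Big(\sum_jm_{kj}\Big)^2+o(1/h). \tag{6}$$
*For $n\ge3$, the transition points satisfy*
$$\frac{\beta_j(h)}{\beta_j^*}=1-\frac{2}{n\bar\sigma_j^2\,h}\sum_{k\in\mathcal N}m_{kj}\Big(m_{kj}+2\sum_{i<j}m_{ki}\Big)+o(1/h), \tag{7}$$
*where the right side is evaluated at $\beta=\beta_j^*$ with $\sigma_j=\bar\sigma_j$.*

The proof is in Appendix D. The square in (6) couples features that are independent in the linear theory. They compete for neurons, and each feature already learned delays the next one.

**Example:** The tanh experiment of [1] has $n=3$, $\Sigma=I$ and $(\eta_1,\eta_2)=(0.95,0.55)$. To first order, (7) gives
$$\beta_1(h)\approx0.371\,(1-0.65/h),\qquad\beta_2(h)\approx0.179\,(1-2.16/h).$$

### C. Breakdown of the Cascade in Deeper Networks

Lemma 1 averages over at most two weight matrices. Their joint cost is twice a nuclear norm, which is convex. The cost of three matrices is not convex, and a network can exploit this.

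**Theorem 4.** *Suppose that two hidden layers $k_0,k_1$ with $k_1-k_0\ge3$ have activation $|\cdot|$. The other activations are arbitrary. For every $\varepsilon\in(0,\frac12)$, there are aligned Gaussian data with two inputs, two outputs and $\beta_2^*<\varepsilon$, for which the following hold at $\beta=1$:*

*(a) $\lim_h\mathcal L_h^*<F^*$.*

*(b) The linear optimum ignores $y_2$. In contrast, networks with $\mathcal L(\theta_h)-\mathcal L_h^*\to0$ eventually explain at least the fraction $2/\pi-\varepsilon$ of its variance.*

Theorems 1 and 4 classify the placements of nonlinearities. **The linear phase diagram is exact for all activations and all Gaussian data if and only if the window condition holds.** When every hidden layer may be nonlinear, the first failure is at $n=5$.

The counterexample stores the sign of a weak feature in the sign of the channel carrying a strong one. At large depth, every non-affine activation allows features to share a channel.

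**Theorem 5.** *Use one non-affine activation in all hidden layers. Let $\lambda_j$ be the eigenvalues of $C\Sigma^{-1}C^T$. For every $\omega>0$,*
$$\lim_{n\to\infty}\lim_{h\to\infty}\mathcal L_h^*(\omega/n)=\operatorname{tr}\Sigma_{yy}-\Big(\sum_j\lambda_j-\omega\Big)_+,$$
$$\lim_{n\to\infty}F^*(\omega/n)=\operatorname{tr}\Sigma_{yy}-\sum_j(\lambda_j-\omega)_+ .$$

In this limit, the nonlinear network learns all features in one transition at $\omega=\sum_j\lambda_j$. If $\operatorname{rank}C\ge2$, it strictly beats the linear network at every smaller $\omega$. The mechanism is Jacot's rank-one bottleneck [6], adapted to the population loss and general activations. Appendix E proves Theorems 4 and 5.

## IV. Discussion

### A. Metastable Phases

Theorem 1 also transfers barriers. Let $\boldsymbol W_0$ be a strict local minimum of $F$. Choose a small ball $B$ around it with $\min_{\partial B}F>F(\boldsymbol W_0)$.

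By (b), wide networks exist with macrostate $\boldsymbol W_0$ and loss below $\min_{\partial B}F$. By (a), any continuous parameter path whose macrostate leaves $B$ must reach at least that loss. Continuous dynamics that decrease the loss are therefore trapped, as in the linear model.

### B. Beyond Linear Targets

In the MNIST experiments analyzed in [1], linear behavior appears at strong regularization and disappears at weak regularization. For Gaussian inputs, Theorem 1(d) proves that such a linear regime exists. Above $\beta_{\rm lin}$, the optimal network learns none of the nonlinear part of the target in the wide limit. We do not claim that the constant in $\beta_{\rm lin}$ is optimal.

### C. Biases

The lower bounds hold for all values of the biases. If $\phi_k(0)=0$ and $\phi_k'(0)=1$, Lemma 2 works with $t=0$ and introduces no biases. Theorems 1–3 therefore also hold for bias-free tanh networks. For ReLU, our upper bound uses the free biases.

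## V. Summary & Outlook

For Gaussian data, the cascade of [1] is the exact wide-limit phase diagram of every network whose nonlinearities fit within three consecutive hidden layers. No weaker condition on their placement suffices for all activations. Under alignment with distinct thresholds, the first-order transitions survive at large finite width, with explicit shifts for tanh.

These results concern the static population loss. We have not extended the Hessian spectra or the dynamical solutions of [1]. For one hidden layer, we establish the transitions only in the wide limit. For tanh or ReLU individually, Theorems 1 and 5 show that the first failing depth is finite and at least five. Its exact value remains open.

## Appendix A: Minimizers for Aligned Data

**Scalar potentials:** Let $n\ge3$. We have $L_j(\sigma)/\sigma^2=n\beta-(2\eta_j\sigma^{n-2}-\kappa_j\sigma^{2n-2})$. The bracket has its unique maximum $n\beta_j^*$ at $\bar\sigma_j$. Positive critical points solve $\kappa_j\sigma^{2n-2}-\eta_j\sigma^{n-2}+\beta=0$, so there are at most two. The first has positive value, because $L_j$ increases near zero. This proves the description of the scalar minimizers in Sec. II.

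**Lower bound:** Rotate so that $l_j$ and $r_j$ are coordinate vectors. Put $L_j^*=\min L_j\le0$ for $j\le r$, and $L_j^*=0$ for $j>r$. Let $(u_i)$ be a complete orthonormal system of left singular vectors of $\boldsymbol W$. With $w_i=\boldsymbol W^Tu_i$ and $s_i=|w_i|$,
$$F(\boldsymbol W)-\operatorname{tr}\Sigma_{yy}=\sum_iT_i,\qquad T_i=w_i^T\Sigma w_i-2u_i^TCw_i+n\beta s_i^{2/n}.$$

For $s_i>0$, put $\mu=\beta s_i^{2/n-2}$ and $\psi=(n-1)\beta s_i^{2/n}$. Strict concavity in $t^2$ gives $n\beta t^{2/n}\le\mu t^2+\psi$ for $t\ge0$, with equality only at $t=s_i$. Completing the square yields
$$T_i=w_i^T(\Sigma+\mu)w_i-2u_i^TCw_i+\psi\ \ge\ \psi-\sum_{j\le r}\frac{u_{ij}^2\eta_j^2}{\kappa_j+\mu}.$$
For $t_j=\eta_j/(\kappa_j+\mu)$, we have
$$\psi-\frac{\eta_j^2}{\kappa_j+\mu}=\kappa_jt_j^2-2\eta_jt_j+\mu t_j^2+\psi\ge L_j(t_j^{1/n})\ge L_j^* .$$
Since $\psi>0$, it follows that $T_i\ge\sum_ju_{ij}^2L_j^*$. This also holds when $s_i=0$. Summing gives $F\ge\operatorname{tr}\Sigma_{yy}+\sum_jL_j^*$, and the diagonal candidates attain this bound.

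**Equality:** Suppose equality holds. If $s_i>0$ and $u_{ij}\ne0$, then $j\le r$, $t_j=s_i$, and $s_i^{1/n}$ minimizes $L_j$. In addition, $w_i=(\Sigma+\mu)^{-1}C^Tu_i=s_i\sum_{j\le r}u_{ij}r_j$. If $s_i=0$ and $u_{ij}\neq0$ with $j\le r$, then zero minimizes $L_j$.

Thus $\boldsymbol W$ is supported on its leading $r\times r$ block and is symmetric there. The $j$th coordinate vector is a combination of eigenvectors whose eigenvalues are $n$th powers of minimizers of $L_j$. It is therefore an eigenvector whenever that minimizer is unique. At most one index has two minimizers, and its coordinate vector is then an eigenvector by symmetry. ∎

## Appendix B: Stability & Nonlinear Targets

For $g=0$, the first assertion of Theorem 1(c) follows from (5), $\Delta\ge0$ and coercivity of $F$. In the rest of this appendix, the activations are nondecreasing.

### 1. The Cost of a Reduced Slope

First let the activations be smooth, so that $0\le d_{k,i}\le1$. Let $w_{k,i}^{\rm in}$ be row $i$ of $W_k$ and $w_{k,i}^{\rm out}$ column $i$ of $W_{k+1}$. For $0<\varepsilon<1/3$, put $e_{k,i}=\min(1-d_{k,i},\varepsilon)$. We claim
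$$\Delta\ge(1-3\varepsilon)\sum_{k\in\mathcal N}\sum_i\mathbb E[e_{k,i}]\big(|w_{k,i}^{\rm in}|^2+|w_{k,i}^{\rm out}|^2\big). \tag{B1}$$

Put $\alpha_{k,i}=(1-2\varepsilon)\mathbb Ee_{k,i}$, which is zero outside $\mathcal N$. For two neurons in adjacent layers,
$$d^2d'^2\le \exp(-2(e+e'))\le1-2(1-2\varepsilon)(e+e').$$
Hence $\mathbb E[d^2d'^2]\le1-2\alpha-2\alpha'\le(1-\alpha)^2(1-\alpha')^2$.

Let $S_k=\operatorname{diag}\sqrt{1-\alpha_{k,i}}$. Lemma 1 applies to the matrices $S_kW_kS_{k-1}$ and the random factors $S_k^{-2}D_k$. Their product is still $J$. Therefore
$$R(\boldsymbol W)\le\sum_{k,i,j}(W_k)_{ij}^2(1-\alpha_{k,i})(1-\alpha_{k-1,j}).$$
Since $1-(1-\alpha)(1-\alpha')\ge(1-\varepsilon)(\alpha+\alpha')$, this proves (B1).

Taking $\varepsilon=1/6$ and using $e\ge\varepsilon(1-d)$ gives
$$\sum_{k,i}\mathbb E[1-d_{k,i}]\big(|w_{k,i}^{\rm in}|^2+|w_{k,i}^{\rm out}|^2\big)\le12\Delta. \tag{B2}$$

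### 2. Removing the Activations

Let $P_k=W_k\cdots W_1$ and $P=P_n$. Telescoping expresses $P-J$ as a sum over hidden layers. The $k$th term contains the factor
$$W_{k+1}(I-D_k)W_k=\sum_i(1-d_{k,i})\,w_{k,i}^{\rm out}w_{k,i}^{\rm in}.$$
Its other factors are $n-2$ weight matrices and some contractions $D_l$. By (B2) and $2ab\le a^2+b^2$,
$$\mathbb E\|P-J\|_*\le6\|\theta\|^{n-2}\Delta .$$

For Lipschitz scalar functions $u,v$, the Gaussian covariance identity (see [10]) states that
$$\operatorname{Cov}(u(x),v(x))=\int_0^1\mathbb E\big[\nabla u(x)^T\Sigma\,\nabla v(tx+\sqrt{1-t^2}\,x')\big]\,dt,$$
where $x'$ is an independent copy of $x$. Apply it to the components of $f_\theta-Px$ and $g$. Since $g$ is orthogonal to affine functions, this gives $|\mathbb E[f_\theta\cdot g]|\le\gamma\,\mathbb E\|J-P\|_*$. We conclude that
$$\|P-\boldsymbol W\|_*\le6\|\theta\|^{n-2}\Delta,\qquad|\mathbb E[f_\theta\cdot g]|\le6\gamma\|\theta\|^{n-2}\Delta. \tag{B3}$$
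Both inequalities extend to nonsmooth activations by mollification.

### 3. Balancedness

Suppose $\|\theta_h\|^2\le K$ and $\Delta\to0$. By (B3) and continuity of $R$, we have $\|\theta_h\|^2-R(P)\to0$.

Put $G=W_{k+1}^TW_{k+1}-W_kW_k^T$, so that $\|G\|_{\rm op}\le K$. Replacing $(W_{k+1},W_k)$ by $(W_{k+1}e^{-tG},e^{tG}W_k)$ preserves $P$. Take $t=1/(4K)$ and use $e^u\le1+u+u^2$ for $|u|\le1$. The squared norm changes by at most
$$-2t\|G\|_F^2+4t^2K\|G\|_F^2=-\|G\|_F^2/(4K).$$
By (3), $\|G\|_F^2\le4K(\|\theta_h\|^2-R(P))\to0$.

We may therefore replace $W_{k+1}^TW_{k+1}$ by $W_kW_k^T$ in products of fixed length, with vanishing error. Doing so repeatedly gives $P_k^TP_k-(W_1^TW_1)^k\to0$. With $Q=(\boldsymbol W^T\boldsymbol W)^{1/n}$, it follows that
$$W_1^TW_1-Q\to0,\qquad P_{k+1}^TP_{k+1}-Q^{k+1}\to0,\qquad P_k^TW_kW_k^TP_k-Q^{k+1}\to0. \tag{B4}$$
Weyl's inequality gives $|s_j(W_{k+1})^2-s_j(W_k)^2|\le\|G\|_{\rm op}$ for all $j$. Together with (B4), this completes Theorem 1(c).

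### 4. Proof of Theorem 1(d)

The construction in (b) gives $\limsup\mathcal L_h^*\le F^*\le\operatorname{tr}\Sigma_{yy}$. Any sequence with $\limsup\mathcal L(\theta_h)\le F^*$ thus satisfies $\|\theta_h\|^2\le\operatorname{tr}\Sigma_{yy}/\beta+o(1)$. By (5) and (B3),
$$\mathcal L(\theta_h)\ge F(\boldsymbol W(\theta_h))+\mathbb E|f_\perp|^2+\big(\beta-12\gamma\|\theta_h\|^{n-2}\big)\Delta .$$
For $\beta>\beta_{\rm lin}$, the coefficient of $\Delta$ is eventually bounded below by a positive constant. Hence $\mathcal L(\theta_h)\to F^*$, $F(\boldsymbol W(\theta_h))\to F^*$, $\Delta\to0$ and $\mathbb E|f_\perp|^2\to0$. Subsection 3 gives the statement about singular values. ∎

## Appendix C: Level Crossings at Finite Width

Theorem 2(a) follows from Theorem 1(b) and the Proposition. The proof of (b) uses only these facts and Theorem 1(c), so it also applies under Theorem 1(d).

Let $\ell(\beta)$ be the infimum of $\mathcal L$ over a set of networks that does not depend on $\beta$. For $\beta<\beta'$, choose $\theta,\theta'$ optimal at these two values up to $(\beta'-\beta)/h$. Comparing each with the other gives
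$$\|\theta'\|^2-\frac1h\le\frac{\ell(\beta')-\ell(\beta)}{\beta'-\beta}\le\|\theta\|^2+\frac1h. \tag{C1}$$

Now let $h\to\infty$ and $\beta_h\to\beta_0>0$. Networks with loss at most $F^*(\beta_0)+o(1)$ at $\beta_h$ have bounded norm. They are therefore asymptotically optimal at $\beta_0$, and Theorem 1(c) applies.

If $F$ has a unique minimizer $\boldsymbol W^*$ at $\beta_0$, their squared norms tend to $R(\boldsymbol W^*)$. By (C1), so do all difference quotients of $\mathcal L_h^*$ on intervals shrinking to $\beta_0$. No slope jump survives there.

At $\beta_0=\beta_j^*$ there are two minimizers, $\boldsymbol W_+$ with feature $j$ and $\boldsymbol W_-$ without it. Choose disjoint closed balls $B_\pm$ around them, and define
$$\mathcal L_h^\pm(\beta)=\inf\{\mathcal L(\theta):\boldsymbol W(\theta)\in B_\pm\}.$$
By Theorem 1(b), both tend to $F^*(\beta_0)$ at $\beta_0$. On any intervals shrinking to $\beta_0$, the preceding argument shows two things:

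- $\mathcal L_h^*=\min(\mathcal L_h^+,\mathcal L_h^-)$ for large $h$.
- The difference quotients of $\mathcal L_h^\pm$ converge uniformly to $R(\boldsymbol W_\pm)$.

The continuous function $H_h=\mathcal L_h^+-\mathcal L_h^-$ thus has difference quotients $n\bar\sigma_j^2+o(1)>0$. On the interval of radius $|H_h(\beta_0)|^{1/2}+1/h$ around $\beta_0$, it has exactly one zero, at
$$\beta_j(h)=\beta_j^*-\frac{H_h(\beta_j^*)}{n\bar\sigma_j^2+o(1)}. \tag{C2}$$
The optimal branch changes there, and the slope drops by $n\bar\sigma_j^2+o(1)$. Any other jump approaching $\beta_0$ belongs to a single branch and tends to zero. Passing to convergent subsequences gives uniformity on compact sets. ∎

## Appendix D: The Leading Correction for tanh

Let $\boldsymbol W=\sum_j\sigma_j^nl_jr_j^T$, and put $M_k=\sum_jm_{kj}$ and $K(\boldsymbol W)=2\sum_{k\in\mathcal N}M_k^2$.

**Upper bound:** The case $\boldsymbol W=0$ is trivial. Otherwise use the channels of Theorem 1(b). In layer $k\in\mathcal N$, give each active channel $q_{kj}=\lfloor hm_{kj}/M_k\rfloor$ neurons. The function $\psi_q(z)=\sqrt q\tanh(z/\sqrt q)$ satisfies
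$$\psi_q(z)=z+O(|z|^3/q),\qquad\psi_q'(z)=1-z^2/q+O(z^4/q^2).$$
Channel $j$ has input variance $\kappa_j$, so
$$\mathbb E\chi_j'=\sigma_j^n\Big(1-\sum_{k\in\mathcal N}\frac{\kappa_j\sigma_j^{2k}}{q_{kj}}+O(h^{-2})\Big).$$
After the last weights are rescaled, the macrostate is $\boldsymbol W$, and
$$\mathbb E|f_\perp|^2=O(h^{-2}),\qquad\Delta=2\sum_{k\in\mathcal N}\sum_{j:\sigma_j>0}\frac{m_{kj}^2}{q_{kj}}+O(h^{-2})=\frac{K(\boldsymbol W)}h+O(h^{-2}). \tag{D1}$$

**Lower bound:** We show that every sequence with $\boldsymbol W(\theta_h)\to\boldsymbol W$ satisfies
$$\liminf h\Delta(\theta_h)\ge K(\boldsymbol W). \tag{D2}$$
We may pass to a subsequence with $h\Delta$ bounded. Then $\|\theta_h\|$ is bounded, $\Delta\to0$, and (B4) applies.

Fix $k\in\mathcal N$ and $0<\varepsilon<1/3$. For tanh, $1-d_{k,i}=a_{k,i}^2$. Thus $e_{k,i}=\tilde a_i^2$, where $\tilde a_i$ is $a_{k,i}$ clipped to $[-\sqrt\varepsilon,\sqrt\varepsilon]$. By Stein's lemma,
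$$B:=\mathbb E[\tilde ax^T]\Sigma^{-1}=\mathbb E[\tilde DW_kD_{k-1}\cdots D_1W_1],\qquad\tilde d_i=d_{k,i}\mathbf 1_{\{a_{k,i}^2\le\varepsilon\}} .$$
Since $1-\tilde d_i\le(1-d_{k,i})/\varepsilon$, inequality (B2) gives
$$\mathbb E\|(I-\tilde D)W_k\|_F^2\le12\Delta/\varepsilon,\qquad\mathbb E\|(I-D_l)W_l\|_F^2\le12\Delta .$$
Telescoping shows that $\|B-P_k\|_F\to0$.

Let $v_i$ be row $i$ of $B\Sigma^{1/2}$. Projection onto linear functions gives $\mathbb Ee_{k,i}\ge|v_i|^2$. By Cauchy–Schwarz over the $h$ neurons,
$$h\sum_i\mathbb E[e_{k,i}]\,|w_{k,i}^{\rm out}|^2\ge\Big(\sum_i|w_{k,i}^{\rm out}||v_i|\Big)^2\ge\|W_{k+1}B\Sigma^{1/2}\|_*^2 .$$
The incoming weights give $\|W_k^TB\Sigma^{1/2}\|_*^2$ in the same way.

By (B4), the Gram matrices of both products converge to $\Sigma^{1/2}Q^{k+1}\Sigma^{1/2}$. Their size does not depend on $h$, and the nonzero limiting eigenvalues are the nonzero $m_{kj}^2$. Both nuclear norms therefore tend to $M_k$. Now (B1) gives $\liminf h\Delta\ge(1-3\varepsilon)K(\boldsymbol W)$. Letting $\varepsilon\to0$ proves (D2).

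**Conclusion:** Away from the thresholds, choose networks optimal up to $h^{-2}$. Their macrostates converge to the unique minimizer of $F$, and their loss is at least $F^*+\beta\Delta$. Thus (D1) and (D2) prove (6).

At $\beta_j^*$, the same argument applies to each branch and gives
$$H_h(\beta_j^*)=\frac{\beta_j^*}{h}\big[K(\boldsymbol W_+)-K(\boldsymbol W_-)\big]+o(1/h).$$
Substitution into (C2) proves (7). ∎

## Appendix E: Sharing a Channel Between Features

### 1. Proof of Theorem 4

**Data:** Put $m=k_1-k_0\ge3$ and $\nu=1/(2n)$, and let $\tau\to0$. For independent $x_1\sim N(0,n)$ and $\xi\sim N(0,1)$, set
$$y_1=(1+1/n)x_1,\qquad x_2=\tau^{1-n+\nu}\xi,\qquad y_2=\tau\xi .$$
Here $\kappa_1=n$ and $\eta_1=n+1$. At $\beta=1$, the point $\sigma=1$ is critical for $L_1$ and has value $-2$. By Appendix A it is the minimizer. Formula (4) gives $\beta_2^*=O(\tau^{2\nu/n})\to0$. For small $\tau$, the linear optimum is therefore $\operatorname{diag}(1,0)$, and
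$$F^*=\mathbb E(x_1-y_1)^2+n+\tau^2 .$$

**Network:** By Lemma 2, it suffices to use identity activations outside layers $k_0,k_1$. Put
$$w=\tau^{1+\nu},\qquad c=\sqrt{2/\pi}\,\tau\,w^{-(n-k_1)},\qquad\rho=\log(1/\tau),\qquad M=c+\rho .$$
Let $V=\operatorname{diag}(1,w)$ and $O=2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. The layers are as follows.

1. Use $W_k=V$ for $k<k_0$ and $W_{k_0}=OV$. Choose biases so that $z_{k_0}=(X+Y,X-Y)/\sqrt2$, where $X=M+x_1$ and $Y=w^{k_0}x_2$.
2. Use $W_{k_0+1}=(1,-1)/\sqrt2$. It produces the scalar
$$t=\tfrac12(|X+Y|-|X-Y|)=\operatorname{sgn}(XY)\min(|X|,|Y|).$$
Carry $t$ to layer $k_1-1$ with unit weights.
3. Use $W_{k_1}=(1,1)^T/\sqrt2$, with biases giving $z_{k_1}=(t+c,t-c)/\sqrt2$.
4. Use $W_{k_1+1}=VO$ and $W_k=V$ afterwards. Subtract $M$ from the first output.

The result is
$$f_1=\max(|t|,c)-M,\qquad f_2=w^{n-k_1}\operatorname{sgn}(t)\min(|t|,c),$$
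with $\|\theta\|^2=n+(n-m)w^2=n+o(\tau^2)$.

**Loss:** On the event $\{|x_1|\le\rho,\ |Y|\ge c+2\rho\}$, we have $c\le X\le|Y|$. Hence $f_1=x_1$ and $f_2=\sqrt{2/\pi}\,\tau\operatorname{sgn}\xi$ there. At all inputs, $-\rho\le f_1\le|x_1|$ and $|f_2|\le\tau$.

The event $|x_1|>\rho$ contributes less than any power of $\tau$ to the errors. Since $k_1\le n-1$, we have $c\ge\sqrt{2/\pi}\,\tau^{-\nu}$, and so $\rho=o(c)$. Consequently
$$\Pr(|Y|<c+2\rho)=O\Big(\frac{c}{w^{k_0}\tau^{1-n+\nu}}\Big)=O\big(\tau^{m-(n-m+1)\nu}\big)=O(\tau^{5/2}).$$
The last step uses $m\ge3$. This event changes the loss by $O(\rho^2\tau^{5/2})=o(\tau^2)$. Since $\mathbb E(\xi-\sqrt{2/\pi}\operatorname{sgn}\xi)^2=1-2/\pi$, we obtain
$$\lim_h\mathcal L_h^*\le F^*-\frac2\pi\tau^2+o(\tau^2). \tag{E1}$$
This proves (a).

**The weak feature is learned:** Every network satisfies
$$\|\boldsymbol W(\theta)\|_{\rm op}\le\operatorname{Lip}(f_\theta)\le\prod_k\|W_k\|_F\le(\|\theta\|^2/n)^{n/2}. \tag{E2}$$
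Put $v=\boldsymbol W(\theta)_{11}$. Projection onto $x_1$ and (E2) give
$$\mathbb E(f_1-y_1)^2+\|\theta\|^2\ge\mathbb E(vx_1-y_1)^2+n|v|^{2/n}\ge F^*-\tau^2 .$$
By (E1), asymptotically optimal networks therefore satisfy
$$\limsup_h\mathbb E(f_2-y_2)^2\le(1-2/\pi+o(1))\tau^2 .$$
Fixing $\tau$ sufficiently small proves (b). ∎

### 2. Proof of Theorem 5

**Lower bound:** Fix $\delta\in(0,1)$. If $\|\theta\|^2\le(1-\delta)n$, then (E2) gives $\mathcal L\ge\mathcal E(\boldsymbol W(\theta))\ge\operatorname{tr}\Sigma_{yy}-o(1)$, uniformly in the width. Otherwise
$$\mathcal L\ge\min\mathcal E+(1-\delta)\omega=\operatorname{tr}\Sigma_{yy}-\sum_j\lambda_j+(1-\delta)\omega .$$
Let $n\to\infty$ and then $\delta\to0$.

**Upper bound:** The zero network has loss $\operatorname{tr}\Sigma_{yy}$. For the other branch we use Hornik's theorem [11]: one-hidden-layer networks with a bounded, continuous, nonconstant activation are dense in $L^2(\mu)$ for every finite Borel measure $\mu$. It applies to a suitable difference $\phi(\cdot+s)-\phi(\cdot)$. Indeed, all such differences are bounded, and they are all constant only if $\phi$ is affine. Thus $\phi$-networks are dense as well.

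Given $\varepsilon>0$, choose a measurable index $\iota(x)\in\{1,\dots,N\}$ and vectors $v_i$ with $\mathbb E|v_{\iota(x)}-C\Sigma^{-1}x|^2\le\varepsilon$. By density, there is a one-hidden-layer decoder $\Gamma$ with $|\Gamma(i)-v_i|^2\le\varepsilon$ for all $i$. There is then a scalar one-hidden-layer encoder $u$ with $\operatorname{Lip}(\Gamma)^2\,\mathbb E|u-\iota|^2\le\varepsilon$. Hence
$$\mathbb E|\Gamma(u(x))-C\Sigma^{-1}x|^2\le9\varepsilon .$$

Join encoder and decoder by a scalar identity channel with unit weights, and apply Lemma 2. The squared norm is $n+O_\varepsilon(1)$. The limiting loss is thus at most $\operatorname{tr}\Sigma_{yy}-\sum_j\lambda_j+\omega+9\varepsilon$. Let $\varepsilon\to0$.

**Linear networks:** At $\beta=\omega/n$, the penalty is $\omega\sum_js_j(\boldsymbol W)^{2/n}$. For a fixed matrix it tends to $\omega\operatorname{rank}\boldsymbol W$. Along a convergent sequence of matrices, its lower limit is at least $\omega$ times the rank of the limit. Minimizers are bounded because they satisfy $\mathcal E\le\operatorname{tr}\Sigma_{yy}$. Therefore
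$$\lim_nF^*(\omega/n)=\min_{\boldsymbol W}\big[\mathcal E(\boldsymbol W)+\omega\operatorname{rank}\boldsymbol W\big]=\operatorname{tr}\Sigma_{yy}-\sum_j(\lambda_j-\omega)_+ ,$$
where the last equality is the Eckart–Young theorem applied to $C\Sigma^{-1/2}$. ∎
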